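# Derivative-free global optimization with m smooth nonconvex constraints: the sharp per-instance overhead under curvature and tolerance margins

Claude

*Autonomous unpublished manuscript*

**Abstract** The Delaunay-based algorithm Δ-DOGS(Ω) of Alimo, Beyhaghi and Bewley minimizes an expensive nonconvex function over a box, subject to $m$ expensive nonconvex constraints. Its convergence theorem states that some limit point of the iterates is a global solution. This paper gives a deterministic variant which stops with an approximate global solution or a proof of infeasibility. Its cost on each problem is compared with that of the best reliable method for that problem, which may be randomized and may use gradients. Two fixed margins are assumed: the true curvature is at most $\gamma<1$ times the known bound, and the variant is allowed tolerance $\lambda\varepsilon$, with $\lambda>1$, against the competitor's $\varepsilon$. For normalized data, the ratio of the two evaluation counts is then
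$$O\Big(m\log\Big(1+\frac{\log(1/\varepsilon)}{m}\Big)\Big),$$
with a constant depending only on the dimension, $\gamma$ and $\lambda$. A matching lower bound holds in every dimension, for every $m\ge1$, and for all $\varepsilon$ below a threshold independent of $m$. Only function evaluations are counted; the auxiliary computation may be exponential in $m$.

**Keywords** Derivative-free optimization · Nonconvex constraints · Instance optimality

## 1 Introduction

We study the problem
$$\text{minimize } f(x)\quad\text{over}\quad \Omega=\{x\in\Omega_s \mid c_\ell(x)\le 0,\ \ell=1,\dots,m\},\qquad \Omega_s=\{x\in\mathbb R^n\mid a\le x\le b\},\tag{1}$$
where $m\ge1$. The functions have Lipschitz gradients and need not be convex, and no constraint qualification is imposed. One *evaluation* returns the exact values of all $m+1$ functions at a point of $\Omega_s$.

Alimo, Beyhaghi and Bewley [1] solve (1) by subtracting a multiple $K$ of a Delaunay-based uncertainty function from interpolants of the data. Their Theorem 1 assumes that the problem is feasible, that the functions and all their interpolants obey uniform Lipschitz and Hessian bounds, and that $K$ is large enough. It concludes that one ω-limit point of the iterates solves (1). It does not bound the number of evaluations.

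Quantitative results are of two kinds. The first concerns the worst case. Vinod, Israel and Topcu [13] extend the covering method of Breiman and Cutler [5] to smooth black-box constraints, and need $O(\varepsilon^{-n/2})$ values and gradients. Many problems are far easier than this, as the analysis of branch-and-bound near constrained minimizers by Kannan and Barton [9] illustrates.

The second kind compares an algorithm with the best method for each instance. For Lipschitz objectives without black-box constraints, Hansen, Jaumard and Lu [7] obtain a constant ratio in one dimension. Bachoc, Cesari and Gerchinovitz [3] obtain a logarithmic ratio in all dimensions, assuming a margin in the Lipschitz constant. Zhao [14] recently removed that logarithm, also against randomized methods. For the nearest point on a Lipschitz curve, Baran and Demaine [4] show that a logarithmic ratio is necessary.

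This paper determines the best possible ratio for (1), jointly in the accuracy and the number of constraints, under the two margins stated in the abstract. With $L$ of order $\log(1/\varepsilon)$, it has order
$$\Phi(m,L)=m\log_2(1+L/m).\tag{2}$$
Thus each constraint adds a term of order $\log\log(1/\varepsilon)$ while $m\le\sqrt L$, and the ratio saturates at order $\log(1/\varepsilon)$ once $m\ge L$. The dimension affects only the constant, although there are about $m^n$ possible sets of $n$ active constraints. By comparison, Algorithm 2 of [1] can lose a factor $\log(1/\varepsilon)$ when $m=n=1$ (Remark 3).

The main observation is that the slacks of the constraints at an unknown point can be described, at all scales together, by $O(m+\Phi)$ bits. The algorithm holds a weighted vote among these descriptions. Several ingredients are borrowed:

- The minorants come from [1,5,13], and bump perturbations are used as in [3,14].
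- The vote is the weighted majority rule [10], with fresh weight added as in [8].
- The division of a search into branchings and long chains appears in [4] and in Newton-accelerated root isolation [11].
- Grouping constraints by the size of their slacks recalls [12].
- Farthest-point orderings [6], maximum-volume bases (see [2]) and logarithmic cutoffs are standard tools.

Section 2 presents the algorithm, and Sect. 3 proves the upper bound. Section 4 proves the matching lower bound. Section 5 treats infeasible problems, and Sect. 6 concludes.

## 2 Optimization algorithm

### 2.1 Preliminary definitions

Write $c_0=f$ and $u\vee v=\max\{u,v\}$. Let $D$ be the diameter of $\Omega_s$, and let $B(x,r)$ denote a closed Euclidean ball. The optimal value of (1) is $f^*$, with $f^*=\infty$ if $\Omega=\emptyset$.

**Definition 1** The class $\mathcal P_K$ consists of the problems (1) in which each of $c_0,\dots,c_m$ has a $2K$-Lipschitz gradient on $\Omega_s$. An *$\varepsilon$-answer* is either a point $z\in\Omega_s$ with $f(z)\le f^*+\varepsilon$ and $c_\ell(z)\le\varepsilon$ for $1\le \ell\le m$, or a true statement that $\Omega$ is empty.

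**Definition 2** A *method* queries points of $\Omega_s$ adaptively, possibly at random, and receives the values and gradients of all the functions there. It is *$\varepsilon$-reliable* if, on each problem in $\mathcal P_K$, it returns an $\varepsilon$-answer with probability at least $2/3$. For $P\in\mathcal P_K$, set
$$N^*(P,\varepsilon)=1+\inf\ \mathbb E[\text{number of queries on }P],$$
where the infimum is over all $\varepsilon$-reliable methods.

The method may be designed for $P$. In particular, suppose that all problems in $\mathcal P_K$ with the same values and gradients as $P$ on a finite set $Z$ share an $\varepsilon$-answer. Then $N^*\le1+|Z|$, since a method can check $Z$ first and run a general algorithm if the data differ.

Fix $\gamma\in(0,1)$, $\lambda\in(1,2]$ and $0<\varepsilon\le KD^2$. Dividing the functions and $\varepsilon$ by $K$, **we take $K=1$ in all constructions and proofs**. The symbols $C$, $c$ and $O(\cdot)$ refer to positive constants depending only on $n,\gamma,\lambda$. Set
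$$\delta=\tfrac12\sqrt{(\lambda-1)\varepsilon},\quad A=\frac{4\lambda}{\lambda-1},\quad C_0=6\sqrt{\frac{nA}{1-\gamma}},\quad C_1=3C_0,\quad C_2=1+\frac{2\Lambda+A+8}{1-\gamma},$$
where $\Lambda=\Lambda(n,\gamma)\ge1$ is fixed in Lemma 3.

**Definition 3** To make $w\in\Omega_s$ a *center*, evaluate at $w$ and at one neighboring point of $\Omega_s$ along each coordinate direction, at distance at most $\delta/\sqrt n$. The affine interpolant $\hat c_{\ell,w}$ of $c_\ell$ at these $n+1$ points is the *model* at $w$.

Taylor's theorem gives
$$\|\nabla\hat c_{\ell,w}-\nabla c_\ell(w)\|\le\delta,\qquad |\hat c_{\ell,w}(x)-c_\ell(x)|\le\|x-w\|^2+\delta\|x-w\|.\tag{3}$$
The first center is the vertex $a$. It determines
$$G=3KD^2+\max_{0\le\ell\le m}\big(|c_\ell(a)|+D\|\nabla\hat c_{\ell,a}\|\big),\qquad L=\log_2(G/\varepsilon).\tag{4}$$
By (3), $|c_\ell|\le G$ and $\|\nabla c_\ell\|\le G/D$ on $\Omega_s$. We append the bounds as $2n$ known affine constraints $(G/D)(a_i-x^{(i)})$ and $(G/D)(x^{(i)}-b_i)$, numbered $m+1,\dots,m'$, where $m'=m+2n$.

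**Definition 4** Take a Delaunay triangulation of the evaluated points, which will include the vertices of $\Omega_s$. As in [1], put $e(x)=r^2-\|x-z\|^2$ on a simplex with circumcenter $z$ and circumradius $r$. Let $g_\ell$ be the piecewise linear interpolant of $c_\ell$, and let $W$ be the set of centers. The *search functions*, for $0\le\ell\le m$, are
$$s_\ell(x)=\big(g_\ell(x)-e(x)\big)\vee\max_{w\in W}\big(\hat c_{\ell,w}(x)-\|x-w\|^2-\delta\|x-w\|\big).$$

On each simplex, $g_\ell-e-c_\ell$ is convex and vanishes at the vertices, so it is nonpositive. Together with (3), this gives
$$c_\ell(x)-2(h^2+\delta h)\le s_\ell(x)\le c_\ell(x),\qquad h=\operatorname{dist}(x,W).\tag{5}$$
The analysis uses the Delaunay term only as a continuous minorant, and any other such minorant may replace it.

**Definition 5** To *refine* a ball $B(v,r)$, make centers of all points of a maximal $r/(8C_1)$-separated subset of $\Omega_s\cap B(v,(C_2+1)r)$. This costs $O(1)$ evaluations.

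### 2.2 Experts for the constraint slacks

Iteration $k$ will produce a center $x_k$ and a scale $h_k\in[\delta,D]$. Define the *levels*
$$t_i=64C_1^2G\,2^{-i},\qquad 0\le i\le L':=\lceil\log_2(2G/\delta^2)\rceil=O(L).$$
Let $\tau_k$ be the level with $32C_1^2h_k^2\le\tau_k<64C_1^2h_k^2$.

A *profile* $\omega\in[0,\infty)^{m'}$ is a guess for the sizes of the constraint values at a point to be located. The locations compatible with this guess at level $t$ form the set
$$\Pi_k(\omega,t)=\{x\in\Omega_s\cap B(x_k,C_1h_k)\ :\ |\hat c_{\ell,x_k}(x)|\le5(\omega_\ell\vee t),\ 1\le\ell\le m'\}.$$
This set has diameter at most $10$ in the norm
$$v\mapsto\max_{1\le\ell\le m'}|\nabla\hat c_{\ell,x_k}\cdot v|/(\omega_\ell\vee t).$$
By a volume comparison, it contains a $1/64$-net in this norm with at most $\nu_0=1281^n$ points. Fix such a net, and an ordering of it, for each $(k,\omega,t)$.

**Definition 6** A *type* consists of a *floor* $2^i\delta\in[\delta,2C_1D]$, with $i$ an integer, and a word in $\{0,\dots,\nu_0\}^{L'}$ with at most $m'$ nonzero letters. An *expert* has a type and a profile, initially $\omega=0$.

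When consulted at iteration $k$, the expert reads in order its unread letters whose positions $i$ satisfy $t_i\ge\tau_k$. If the $i$th letter is the number of a point $\tilde x$ in the net of $\Pi_k(\omega,t_i)$, the profile is reset to
$$\omega_\ell=\begin{cases}|\hat c_{\ell,x_k}(\tilde x)|&\text{if this number is at least }t_i/2,\\0&\text{otherwise.}\end{cases}\tag{6}$$
Any other letter, including $0$, leaves the profile unchanged.

The expert then *proposes* a ball. Its center is a point of $\Pi_k(\omega,\tau_k)$, and its radius is the larger of the floor and the Euclidean diameter of that set. If the set is empty, the center is $x_k$ and the radius is the floor.

The function $\Phi$ increases in each argument and satisfies
$$\min\{m,L\}\le\Phi(m,L)\le L/\ln2,\qquad \Phi(\alpha m,\alpha L)=\alpha\,\Phi(m,L).$$
There are at most $\nu_0^{m'}\binom{L'+m'}{m'}$ words and $O(L)$ floors. The number $N_0$ of types therefore satisfies
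$$\log N_0=O\big(m+\Phi(m,L)\big).\tag{7}$$

### 2.3 A constant K algorithm for solving (1)

**Algorithm 1** Evaluate at the vertices of $\Omega_s$ and make $a$ a center. Then repeat the following steps for $k=1,2,\dots$

1. If no $x\in\Omega_s$ satisfies $s_\ell(x)\le\varepsilon$ for all $1\le\ell\le m$, return "infeasible". Otherwise let $x_k$ minimize $s_0$ under these constraints.
2. Put $h_k=\operatorname{dist}(x_k,W)$. If $h_k<\delta$, return $x_k$. Otherwise make $x_k$ a center.
3. Among the $j<k$ with $h_j>h_k$ and $\|x_k-x_j\|\le C_1h_j$, choose one with least $h_j$ as the *parent* of $k$. If there is none, go to step 5 with no experts.
4. Copy the experts and weights stored at the parent $j$.
   - If $h_k>r_j/(8C_1)$, halve the weight of each expert whose proposal at $j$ lies inside $B(v_j,r_j)$.
   - Otherwise, halve the weight of each expert whose proposal at $j$ does not lie inside $B(x_k,r_j/2)$.

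   Then multiply all the weights by $7/6$.
5. Add one new expert of each type, with equal weights that bring the total weight to $1$. Consult all the experts, and store them at $k$ with their weights and proposals.
6. Let $B(v_k,r_k)$ be a ball of least radius that contains proposals of total weight at least $1/2$. Refine $B(v_k,r_k)$ and $B(x_k,C_1h_k)$.

In step 4, the experts whose weights are halved carry at least half the weight. In the second case this follows from the minimality of $r_j$. The total after step 4 is thus at most $7/8$, and each new expert receives weight at least $1/(8N_0)$. Each iteration costs $O(1)$ evaluations.

**Remark 1** As in [1], the subproblem in step 1 is assumed to be solved exactly. The experts use no evaluations, but their number may be exponential in $m$.

## 3 Convergence analysis

Correctness does not require a curvature margin.

**Theorem 1** *On every $P\in\mathcal P_K$, Algorithm 1 returns a $\lambda\varepsilon$-answer after $O((KD^2/\varepsilon)^{n/2})$ evaluations. If $P$ is feasible, every limit point of the returned points as $\varepsilon\to0$ is a global solution of (1).*

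*Proof* This is the covering argument of [13]. By (5), every feasible point is admissible in step 1. Hence a report of infeasibility is true, and $s_0(x_k)\le f^*$. If $h_k<\delta$, then $c_\ell(x_k)\le s_\ell(x_k)+(\lambda-1)\varepsilon$ for $0\le\ell\le m$, so $x_k$ is a $\lambda\varepsilon$-answer. The iterates of completed iterations are $\delta$-separated, so there are at most $(1+2D/\delta)^n$ of them. The last claim follows by continuity. □

The rest of the section uses the following margin.

**Assumption 1** The problem $P$ belongs to $\mathcal P_{\gamma K}$.

From now on, iteration indices refer to completed iterations. Define
$$y=\min\{f(z): z\in\Omega_s,\ c_\ell(z)\le\varepsilon\text{ for }1\le\ell\le m\}-\varepsilon.$$
Put $\phi_0=f-y$, $\phi_\ell=c_\ell$ for $1\le\ell\le m$, and $T=\max_\ell\phi_\ell$. If the set defining $y$ is empty, then $y=\infty$ and $\phi_0$ is omitted. By step 1, (5) and $h_k\ge\delta$,
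$$s_0(x_k)-y\le\varepsilon,\qquad s_\ell(x_k)\le\varepsilon\ \ (1\le \ell\le m),\qquad T(x_k)\le\varepsilon+4h_k^2\le Ah_k^2.\tag{8}$$

### 3.1 Where a reliable method must evaluate

A method *visits* the points it queries and the point it returns, if any.

**Lemma 1** *Let $\tilde P\in\mathcal P_1$ coincide with $P$ outside a closed set $U$, and suppose that $\tilde P$ has a feasible point with objective value less than $y$. Then every $\varepsilon$-reliable method, run on $P$, visits $U$ with probability at least $1/3$.*

*Proof* Run the method on both problems with the same random choices. Both answers are correct with probability at least $1/3$. If the run on $P$ avoids $U$, the two answers coincide, and they cannot both be correct. Indeed, "infeasible" is wrong for $\tilde P$. A point $z\notin U$ that is correct for $P$ has $\tilde f(z)=f(z)\ge y+\varepsilon$, so it is also wrong for $\tilde P$. □

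Fix an $\varepsilon$-reliable method whose expected number of visits on $P$ is at most $2N^*$, where $N^*=N^*(P,\varepsilon)$. Let $\mu(U)$ be its expected number of visits to $U$.

**Lemma 2** *There is a finite set $S\subset\mathbb R^n$ with $|S|=O(N^*)$ and the following property. If $U=\{x:\alpha\le\|x-o\|\le\beta\}$, with $\alpha\ge0$ and $\beta\ge\delta$, has $\mu(U)\ge1/3$, then some $s\in S$ satisfies $\alpha\le\|s-o\|\le3\sqrt n\,\beta$.*

*Proof* Process the nested half-open grid cubes of sides $\delta,2\delta,4\delta,\dots$ in increasing order of size. Mark a cube if the part of it outside smaller marked cubes has measure at least $3^{-n-1}$. These parts are disjoint, so $O(N^*)$ cubes are marked. Let $S$ consist of their vertices.

The set $U$ meets at most $3^n$ cubes with side in $[\beta,2\beta)$, and its intersection with one of them has measure at least $3^{-n-1}$. Either that cube is marked, or a smaller marked cube meets $U$. In both cases, take the vertex of the marked cube farthest from $o$. □

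**Lemma 3** *There is a constant $\Lambda=\Lambda(n,\gamma)$ for which the following hold.*

*(a) For every $k$, $\operatorname{dist}(x_k,S)\le C_0h_k$.*

*(b) Let $o,x\in\Omega_s$, $d=\|x-o\|\ge\delta$ and $0<\varrho<d$. If no $s\in S$ satisfies $\varrho/\Lambda<\|s-o\|<\Lambda d$, then*
$$\max_\ell\big[\phi_\ell(o)+\nabla\phi_\ell(o)\cdot(x-o)\big]\ge(d-\varrho)^2.\tag{9}$$

*Proof* (a) Let $\rho$ denote distance from $x_k$. The *bump of radius $\beta$* equals $\beta^2/2-\rho^2$ for $\rho\le\beta/2$, equals $(\beta-\rho)^2$ for $\beta/2\le\rho\le\beta$, and vanishes elsewhere. Its gradient is $2$-Lipschitz.

Take $\beta=2h_k\sqrt{A/(1-\gamma)}$ and subtract $1-\gamma$ times this bump from $c_0,\dots,c_m$. The new problem lies in $\mathcal P_1$. By (8), $x_k$ is feasible for it, with objective value below $y$. Now apply Lemmas 1 and 2.

(b) Let $\rho$ denote distance from $o$. For $\Lambda_0\ge3$, choose a smooth function $\chi(\rho)\in[0,1]$ which equals $1$ on $[\varrho,4d]$, vanishes outside $[\varrho/\Lambda_0,4\Lambda_0d]$, and satisfies
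$$\rho|\chi'|+\rho^2|\chi''|=O(1/\log\Lambda_0).$$
A fixed smooth step in the variable $\log\rho/\log\Lambda_0$ provides each of the two transitions.

Put $d'=d-\varrho$. Let $\psi(\rho)$ be the $C^1$ function supported on $[\varrho,\varrho+4d']$ whose second derivative is $2,-2,2$ on consecutive intervals of lengths $d',2d',d'$. Then $\psi(d)=d'^2$ and $|\psi'|\le2\rho$. As a radial function, $\psi$ therefore has Hessian of norm at most $2$.

Replace each $u\in\{c_0,\dots,c_m\}$ by
$$\tilde u=u-\chi\,(u-u_o)-\psi,$$
where $u_o$ is the linearization of $u$ at $o$. For $\varrho\le\rho\le4d$ we have $\tilde u=u_o-\psi$. Elsewhere $\psi=0$, and the bounds $|u-u_o|\le\rho^2$ and $\|\nabla(u-u_o)\|\le2\rho$ give
$$\|\nabla^2\tilde u\|\le2\gamma+O(1/\log\Lambda_0)$$
almost everywhere. Hence the new problem lies in $\mathcal P_1$ once $\Lambda_0=\Lambda_0(\gamma)$ is large enough.

Moreover, $\tilde u(x)=u_o(x)-d'^2$. If (9) failed, Lemmas 1 and 2 would give a point of $S$ at distance between $\varrho/\Lambda_0$ and $12\sqrt n\Lambda_0d$ from $o$. Take $\Lambda=13\sqrt n\Lambda_0$. □

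### 3.2 Division of the iterations into chains

Put $C_3=256\sqrt n\,C_1^2$ and $M=2\Lambda C_3$.

**Definition 7** A *cluster* is a nonempty set $Y\subseteq S$ with $\operatorname{diam}Y<\operatorname{dist}(Y,S\setminus Y)$, where the distance is infinite if $Y=S$. Its *chain* consists of the indices $k$ such that
$$\operatorname{dist}(x_k,Y)\le C_0h_k,\qquad M\operatorname{diam}Y\le h_k\le\operatorname{dist}(Y,S\setminus Y)/M.$$

**Lemma 4** *There are at most $2|S|$ clusters, and all but $O(|S|)$ indices belong to a chain.*

*Proof* Two clusters $Y,Y'$ are nested or disjoint. Otherwise, points $s\in Y\cap Y'$, $u\in Y\setminus Y'$ and $u'\in Y'\setminus Y$ would satisfy $\|s-u\|<\|s-u'\|<\|s-u\|$. This proves the first claim.

Enumerate $S$ as $p_1,p_2,\dots$, each point being farthest from those before it. Let $d_i$ be that distance, with $d_1=\infty$. The $d_i$ are nonincreasing. For each $r>0$, the points with $d_i>r$ are more than $r$ apart and form an $r$-net of $S$.

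Call $k$ *crowded* if, for some $i$,
$$\|p_i-x_k\|\le6Mh_k\quad\text{and}\quad h_k/(2M)<d_i\le12Mh_k.$$
For fixed $i$, these iterates lie in $B(p_i,12M^2d_i)$. They are $d_i/(12M)$-separated, because each iterate $x_k$ is at least $h_k$ from all earlier ones. Hence only $O(|S|)$ indices are crowded.

Suppose that $k$ is not crowded, and write $h=h_k$. The points of the $h/(2M)$-net that lie in $B(x_k,6Mh)$ have $d_i>12Mh$, so there is at most one. By Lemma 3(a) there is one, say $s$, and $\|s-x_k\|\le(C_0+1)h$.

Every point of $Y=S\cap B(s,2Mh)$ must then have $s$ as its net point. Thus $\operatorname{diam}Y\le h/M$ and $\operatorname{dist}(Y,S\setminus Y)\ge Mh$. The point of $S$ nearest to $x_k$ belongs to $Y$, so $k$ is in the chain of $Y$. □

Fix a cluster $Y$ with a nonempty chain. The next lemma shows that refining one ball around $Y$ disposes of all larger scales of the chain.

**Lemma 5** *Suppose that $B(v,r)$ has been refined, where $r\ge\delta$, and that $Y\subset B(o,r)$ for some $o\in\Omega_s\cap B(v,r)$. Then every later index $k$ of the chain has $h_k\le r/(8C_1)$.*

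*Proof* Put $d=\|x_k-o\|$. If $d\le C_2r$, the claim follows from Definition 5. Suppose that $d>C_2r$.

Since $d\le C_0h_k+r$ and $r\le d/2$, we have $d\le2C_0h_k$. The points of $S\setminus Y$ are at distance at least $Mh_k-r\ge\Lambda d$ from $o$. Lemma 3(b), with $\varrho=\Lambda r$, therefore gives an index $\ell$ for which the linearization of $\phi_\ell$ at $o$ is at least $(d-\Lambda r)^2$ at $x_k$.

Some center $w$ lies within $r$ of the point of the segment $[o,x_k]$ at distance $C_2r$ from $o$. Put $p=\|w-o\|$ and $q=\|x_k-w\|$. Then
$$p\ge(C_2-1)r,\qquad q\le d,\qquad d\le p+q\le d+2r.$$
By Assumption 1, the linearizations at $o$ and at $w$ differ at $x_k$ by at most $\gamma(p^2+2pq)$. By (3), the value $s_\ell(x_k)$, less $y$ if $\ell=0$, is thus at least
$$\begin{aligned}(d-\Lambda r)^2-\gamma(p^2+2pq)-q^2-2\delta q
&=(d-\Lambda r)^2-(p+q)^2+(1-\gamma)p(p+2q)-2\delta q\\
&\ge dr\big[(1-\gamma)(C_2-1)-2\Lambda-8\big]\\
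&=Adr\ \ge\ A\delta^2=\lambda\varepsilon.\end{aligned}$$
This contradicts (8). □

**Lemma 6** *If $j<k$ are consecutive indices of the chain, then $h_k\le h_j/8$ and $j$ is the parent of $k$.*

*Proof* Lemma 5, with $o=v=x_j$ and $r=C_1h_j$, gives the first claim. Also,
$$\|x_k-x_j\|\le C_0h_k+\operatorname{diam}Y+C_0h_j\le C_1h_j,$$
so $j$ is eligible in step 3.

Let $i$ be any eligible index with $h_i\le h_j$. The point of $S$ nearest to $x_i$ is within $(2C_0+C_1)h_i<Mh_j$ of $Y$, so it belongs to $Y$. Since $h_k<h_i\le h_j$, the index $i$ is in the chain. The first claim then forces $i=j$. □

### 3.3 The length of a chain

Let $\bar x$ and $\bar h$ be the last iterate and scale of the chain. For every index $k$ of the chain,
$$Y\subset B(\bar x,C_1\bar h),\qquad \|x_k-\bar x\|\le C_1h_k.\tag{10}$$
Call $k$ *early* if $h_k\ge M\bar h$. By Lemma 6, all but the last $O(1)$ indices are early. Define
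$$\sigma_\ell=|c_\ell(\bar x)|,\qquad E(t)=\{v:\ |\nabla c_\ell(\bar x)\cdot v|\le\sigma_\ell\vee t,\ 1\le\ell\le m'\},\qquad R(t)=\max_{v\in E(t)}\|v\|.$$
The central symmetry of $E(t)$ is what makes the number of pieces in the next lemma linear in $m$.

**Lemma 7** *(a) If $k$ is early, then $R(\tau_k)\le C_3h_k$.*

*(b) The half-line $t>0$ can be divided into at most $(m'+1)(n+1)$ intervals, on each of which there are constants $\alpha,\kappa\ge0$ with*
$$(\alpha+\kappa t)/n\le R(t)\le\alpha+\kappa t.$$

*Proof* (a) Write $h=h_k$ and $t=\tau_k$. Suppose that $E(t)$ contains a vector $v$ of length $C_3h$. By symmetry we may assume that $\nabla f(\bar x)\cdot v\le0$. By (8), $T(\bar x)\le t$. Hence the linearizations at $\bar x$ of $\phi_0,c_1,\dots,c_{m'}$ are all at most $2t$ at $\bar x+v$.

Let $x$ be the projection of $\bar x+v$ onto $\Omega_s$. The appended constraints show that the projection moves the point by at most $2\sqrt n\,tD/G\le C_3h/2$. Consequently $d=\|x-\bar x\|$ lies in $[C_3h/2,C_3h]$, and at $x$ every linearization is at most
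$$2t+2\sqrt n\,t\le C_3h^2<d^2/4.$$

On the other hand, $Y$ lies within $C_1h/M\le d/(2\Lambda)$ of $\bar x$. The rest of $S$ is at distance at least $(M-C_1)h\ge\Lambda d$. Lemma 3(b), with $\varrho=d/2$, gives a contradiction.

(b) For an $n$-element set $J\subseteq\{1,\dots,m'\}$, let $F_J$ be the matrix with rows $\nabla c_j(\bar x)$, $j\in J$. Put
$$V_J(t)=|\det F_J|\Big/\prod_{j\in J}(\sigma_j\vee t).$$
The appended constraints ensure that some $V_J$ is positive.

The numbers $\sigma_\ell$ divide the half-line into at most $m'+1$ intervals. On each, every finite $\log V_J$ is an affine function of $\log t$ with slope in $\{0,-1,\dots,-n\}$. Their upper envelope thus has at most $n+1$ pieces.

On one piece, fix a maximizing $J$. Let $u_j$ be the column of $F_J^{-1}$ indexed by $j\in J$, multiplied by $\sigma_j\vee t$. By Cramer's rule and maximality, $u_j\in E(t)$. Conversely, every vector of $E(t)$ is a combination of the $u_j$ with coefficients in $[-1,1]$. Therefore
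$$\max_j\|u_j\|\le R(t)\le\sum_j\|u_j\|.$$
On the piece, the last sum has the form $\alpha+\kappa t$. □

**Lemma 8** *Suppose that the chain has early indices. Then some expert created at its first index has a floor in $[C_1\bar h,2C_1\bar h)$ and the following property. At each early index $k$, its proposal contains $\bar x$ and has radius at most the larger of the floor and $42R(\tau_k)$.*

*Proof* By Lemma 6, experts are passed along the chain. All types are present, so we may choose the word in hindsight, letter by letter, without affecting the run.

Say that $\omega$ *fits at $t$* if $\omega_\ell\vee t$ and $\sigma_\ell\vee t$ differ by a factor of at most $2$ for every $\ell$. The zero profile fits at $t_0$, since $\sigma_\ell\le G<t_0$. We maintain a fit at each level that is read.

Suppose that the letter for a level $t\ge\tau_k$ is read at iteration $k$, and that $\omega$ fits at $2t$. If $\omega$ also fits at $t$, choose the letter $0$. Otherwise, note that $\omega_\ell\vee t$ and $\sigma_\ell\vee t$ still differ by a factor of at most $4$. By (3) and (10),
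$$|\hat c_{\ell,x_k}(\bar x)-c_\ell(\bar x)|\le2C_1^2h_k^2\le t/16.\tag{11}$$
Hence $\bar x\in\Pi_k(\omega,t)$. Choose the letter of a net point $\tilde x$ within $1/64$ of $\bar x$ in the norm defining the net. Then
$$\big|\,|\hat c_{\ell,x_k}(\tilde x)|-\sigma_\ell\big|\le(\omega_\ell\vee t)/64+t/16\le(\sigma_\ell\vee t)/8.$$

After the reset (6), every nonzero entry lies in $[2\sigma_\ell/3,4\sigma_\ell/3]$, so it fits at all levels. Every zero entry has $\sigma_\ell<t$, so it fits at $t$. Another reset, at a level $t'<t$, is therefore needed only if some $\sigma_\ell$ lies in $(t',t)$. The same holds for the first reset, with $t=t_0$. These intervals are disjoint, so there are at most $m'$ resets. Completed by zeros, the word belongs to a type.

At the time of the proposal, $\omega$ fits at $t=\tau_k$, so $\bar x\in\Pi_k(\omega,t)$ by (11). For any other point $x$ of this set, (3) and (10) give
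$$|\nabla c_\ell(\bar x)\cdot(x-\bar x)|\le10(\omega_\ell\vee t)+(3C_1h_k)(2C_1h_k)\le21(\sigma_\ell\vee t).$$
The set therefore has diameter at most $42R(t)$. □

**Lemma 9** *Every chain has $O(\Phi(m,L))$ indices.*

*Proof* By Lemma 6, a chain has at most $1+\log_8(D/\delta)=O(L)$ indices. This suffices if $m>L$. Assume then that $m\le L$, so that $m\le\Phi$, and that there are $p\ge1$ early indices.

Follow the expert of Lemma 8 between consecutive early indices $j<k$. We claim that its weight is halved only if
$$h_k\le42R(\tau_j).\tag{12}$$
If its proposal at $j$ lies inside $B(v_j,r_j)$, then $r_j\ge C_1\bar h$. By (10), Lemma 5 applies with $o=\bar x$ and gives $h_k\le r_j/(8C_1)$. So the first case of step 4 never halves its weight.

In the second case, $\|x_k-\bar x\|\le r_j/8$. A ball that contains $\bar x$ and is not inside $B(x_k,r_j/2)$ has radius greater than $3r_j/16>h_k$. Since $h_k$ exceeds the floor, Lemma 8 gives (12).

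Let $H$ be the number of halvings. Consider the indices $j$ at which (12) holds and for which $\tau_j$ lies in one given interval $I$ of Lemma 7(b). For two successive such indices $j<j'$, Lemmas 6 and 7 give, with a constant $C_4$,
$$h_{j'}\le h_j/8,\qquad h_{j'}\le C_4\max\{\alpha,\kappa h_j^2\}.$$
Lemma 7 also gives $\alpha\le nC_3h_j$ and $\kappa h_j\le nC_3$ for each of these indices. Since the scales decrease geometrically, only $O(1)$ of them have $h_j\le C_4\alpha$, and only $O(1)$ have $C_4\kappa h_j>1/2$.

The remaining indices are successive. If there are at least two, then $\kappa>0$, and the numbers $u_j=C_4\kappa h_j\le1/2$ satisfy $u_{j'}\le u_j^2$. There are thus at most $1+\log_2(1+L_I)$ of them, where $L_I$ is the binary logarithm of the ratio of their extreme scales.

Different intervals give disjoint ranges of scales, so $\sum_IL_I\le\log_2(D/\delta)=O(L)$. There are $O(m)$ intervals, and concavity of the logarithm gives $H=O(m+\Phi)$.

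Finally, the weight of the expert never exceeds $1$, so
$$\frac1{8N_0}\Big(\frac76\Big)^{p-1}2^{-H}\le1.$$
By (7), $p=O(m+\Phi)=O(\Phi)$. □

**Theorem 2** *Let $n,m\ge1$, $\gamma\in(0,1)$, $\lambda\in(1,2]$ and $0<\varepsilon\le KD^2$. On every $P\in\mathcal P_{\gamma K}$, Algorithm 1 returns a $\lambda\varepsilon$-answer after at most*
$$C(n,\gamma,\lambda)\;N^*(P,\varepsilon)\;m\log_2(1+L/m)$$
*evaluations, where $L$ is given by (4).*

*Proof* By Lemmas 2, 4 and 9, there are $O(N^*\Phi)$ completed iterations. The initialization and each iteration cost $O(1)$ evaluations. Correctness was shown in Theorem 1. □

**Remark 2** Algorithm 1 and its competitors are required to be correct on the same class $\mathcal P_K$. Assumption 1 is used only to bound the cost.

## 4 A matching lower bound

We first construct a random point $\xi\in\mathbb R$ and functions $\psi_1,\dots,\psi_B$ which reveal it slowly. Each function is discovered only when the previous one has been nearly solved, and each forces a fresh quadratically convergent search.

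Fix $z_0\in\mathbb R$, $H>0$, integers $B,q\ge1$, and a small constant $\nu\in(0,1/64]$. Put $Q=Bq$ and $\eta_0=H$. Phase $j$ consists of the steps $(j-1)q\le i<jq$. During this phase, set
$$H_j=\eta_{(j-1)q},\qquad\beta_j=64\nu H_j,\qquad l_i=\nu\eta_i^2/H_j,\qquad\eta_{i+1}=l_i/8,$$
and draw $z_{i+1}$ uniformly from $[z_i-l_i,z_i]$. Let $\xi=z_Q$ and $I_i=[z_i-\eta_i,z_i+\eta_i]$. Each $I_{i+1}$ lies in the interior of the middle half of $I_i$, and
$$\eta_Q=H(\nu/8)^{B(2^q-1)}.\tag{13}$$

Let $\vartheta$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. With $\vartheta_i(u)=\vartheta((u-z_i)/\eta_i)$ and $i_0=(j-1)q$, define
$$\psi_j(u)=\beta_j(u-z_{i_0+1})\vartheta_{i_0}(u)+\sum_{i_0<i<jq}\beta_j(z_i-z_{i+1})\vartheta_i(u).$$
The second derivatives of the terms have disjoint supports and are bounded by an absolute constant times $\nu$. Fix $\nu=\nu(\gamma)$ so that $|\psi_j''|\le2\gamma$. Finally, put $\rho_j=2\nu H_{j+1}$ for $0\le j<B$, and $\rho_B=0$.

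**Lemma 10** *(a) We have $0\le z_{jq}-\xi\le\rho_j$ for $0\le j\le B$. Near $\xi$, $\psi_j(u)=\beta_j(u-z_{jq})$.*

*(b) If $|v|\le4\rho_0$, then $\beta_j(|v|-\rho_j)\ge4v^2$ for some $j\ge1$.*

*(c) Suppose that a method queries the $\psi_j$ and their derivatives at $N$ points, and that it queries a point of $I_Q$ with probability at least $\theta$. Then $\mathbb EN\ge3\theta Q/4$.*

*Proof* (a) The $l_i$ decrease at least by a factor $2$ at each step, so $z_i-\xi\le2l_i$. Near $\xi$ all the cutoffs equal $1$, and the sum telescopes.

(b) Take the least $j\ge1$ with $|v|\ge2\rho_j$. Then $|v|\le4\rho_{j-1}=\beta_j/8$, so $\beta_j(|v|-\rho_j)\ge\beta_j|v|/2\ge4v^2$.

(c) Keep a counter $i$, initially $0$, such that $z_0,\dots,z_i$ have been disclosed. On a query $u$, and for as long as $i<Q$ and $u\in I_i$, disclose $z_{i+1}$ and increase $i$. The reply to the query is then determined by the disclosed points.

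After each increase, the conditional probability that $u$ lies in the next interval is at most $2\eta_{i+1}/l_i=1/4$. Given the past, a query therefore raises the counter by at most $4/3$ in expectation. A query in $I_Q$ brings the counter to $Q$. Hence $\theta Q\le\frac43\mathbb EN$. □

To choose the parameters, suppose that $H\ge cD(\varepsilon/D^2)^{1/4}$ and that at most $m_0\ge1$ phases are allowed. Put
$$L_0=\log_2(D^2/\varepsilon),\qquad \eta=3\sqrt{\lambda\varepsilon/(1-\gamma)},\qquad L_1=\frac{\log(H/\eta)}{\log(8/\nu)}.$$
When $L_0$ is large, $L_1\ge\max\{1,cL_0\}$. Take $B=\min\{m_0,\lfloor L_1\rfloor\}$ and $q=\lfloor\log_2(1+L_1/B)\rfloor$. By (13) and the properties of $\Phi$,
$$\eta_Q\ge\eta,\qquad Q\ge c\,\Phi(m_0,L_0).\tag{14}$$

Order the coordinates so that the first side of $\Omega_s$ is longest, and put $w(x)=D\sum_{i\ge2}(x^{(i)}-a_i)$. On $\Omega_s$,
$$\|x-(u,a_2,\dots,a_n)\|^2\le(x^{(1)}-u)^2+w(x).\tag{15}$$

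**Theorem 3** *There are $c,C>0$, depending only on $n,\gamma,\lambda$, with the following property. Let $m\ge1$ and $\varepsilon\le cKD^2$. For every $\lambda\varepsilon$-reliable method there is a feasible problem $P\in\mathcal P_{\gamma K}$, with $G\le CKD^2$ and $N^*(P,\varepsilon)\le2$, on which the method makes at least $c\,m\log_2(1+L/m)$ queries in expectation.*

*Proof* Take $z_0=b_1$, $H=b_1-a_1$ and $m_0=m$. Define
$$f(x)=2D(b_1-x^{(1)})+2w(x),\qquad c_j(x)=\psi_j(x^{(1)})+2w(x)\quad(1\le j\le B),$$
and let any remaining constraints be copies of $c_1$. This problem lies in $\mathcal P_\gamma$ and has $G=O(D^2)$, so $L=L_0+O(1)$.

Let $x^*=(\xi,a_2,\dots,a_n)$ and $v=x^{(1)}-\xi\le\rho_0$. Consider any problem in $\mathcal P_1$ with the same values and gradients at $x^*$. By Lemma 10(a), $x^*$ is feasible for it. By Lemma 10(a,b), Taylor's theorem and (15), it satisfies
$$\max_j\tilde c_j(x)\ge3v^2\quad(v>0),\qquad \tilde f(x)\ge f(x^*)+v^2\quad(v\le0).$$
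Thus $x^*$ solves every such problem, and $N^*\le2$.

The same inequalities show that every $\lambda\varepsilon$-answer has $|v|\le\sqrt{\lambda\varepsilon}\le\eta_Q$. Count the returned point as one more query, and apply Lemma 10(c) with $\theta=2/3$. The expected number of queries, averaged over the random problem, is at least $Q/2-1$. Since $\Phi(m,L_0)\ge\log_2(1+L_0)$ is large, the claim follows from (14). □

**Remark 3** Algorithm 2 of [1] does not attain the bound of Theorem 2. Take $\Omega_s=[0,1]$, $f=-x$, $c_1=x-\frac12$ and $K=1$, with any interpolation that reproduces affine functions. The values and derivatives at $\frac12$ prove optimality, so $N^*\le2$.

Started from the two endpoints, that algorithm places every new point to the right of $\frac12$. If $\frac12+u$ is the nearest such point, the next one, $x=\frac12+u'$, solves $u'=x(u-u')$. Hence $u'\ge u/3$, and at least $\log_3(1/(2\varepsilon))$ iterations are needed to reach an $\varepsilon$-answer. Algorithm 1 uses $O(\log\log(1/\varepsilon))$ evaluations on this problem.

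## 5 The case of an infeasible problem

Theorems 1 and 2 already cover $\Omega=\emptyset$. Infeasible problems also show that $\Phi$ must multiply $N^*$ in Theorem 2, and cannot merely be added to it.

**Theorem 4** *There are $c,C>0$, depending only on $n,\gamma,\lambda$, with the following property. Let $m\ge3$ and $\varepsilon\le cKD^2$, and let $p$ be an integer with $1\le p\le(KD^2/\varepsilon)^{1/4}$. For every $\lambda\varepsilon$-reliable method there is an infeasible problem $P\in\mathcal P_{\gamma K}$, with $G\le CKD^2$ and $N^*(P,\varepsilon)\le Cp$, on which the method makes at least $c\,p\,\Phi(m,L)$ queries in expectation.*

*Proof* Divide $[a_1,b_1]$ into $p$ cells of length $2H$. In each cell, run an independent copy of the construction of Sect. 4, with $z_0$ at the midpoint and $m_0=\lfloor(m-1)/2\rfloor$. Let $\Psi_j$ be the sum of the copies of $\psi_j$. Put
$$\chi(u)=\gamma H^2\pi^{-2}\big[\cos(2\pi\nu)-\cos(\pi(u-z_0)/H)\big],$$
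which does not depend on the midpoint chosen. Then $\chi\le0$ within $\rho_0$ of a midpoint, and $\chi\ge cH^2$ at distance at least $3\rho_0$ from all the midpoints.

Take $f=0$. As constraints, take $2\lambda\varepsilon+2w(x)$ plus each of the functions
$$\chi(x^{(1)}),\qquad\Psi_j(x^{(1)}),\qquad-\Psi_j(x^{(1)})-\beta_j\rho_j\qquad(1\le j\le B),$$
repeating one of them if necessary. This problem lies in $\mathcal P_\gamma$ and has $G=O(D^2)$.

Let $Z$ consist of the $p$ hidden points $(\xi,a_2,\dots,a_n)$ and a grid of spacing $c'H$ on the edge containing them. Consider any problem in $\mathcal P_1$ with the same values and gradients on $Z$. Its largest constraint is at least $2\lambda\varepsilon$ everywhere. When $x^{(1)}$ is within $3\rho_0$ of a midpoint, this follows from Lemma 10(a,b) and (15). Elsewhere it follows from the bound on $\chi$ and Taylor's theorem at the nearest grid point, provided that $c'$ is small. Hence $N^*=O(p)$, and the only $\lambda\varepsilon$-answer is "infeasible".

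At each hidden point, all constraints are at most $2\lambda\varepsilon$. By (14), subtracting $1-\gamma$ times the bump of radius $\eta_Q$ makes that point feasible. Lemma 1, applied with tolerance $\lambda\varepsilon$, shows that the method visits the interval $I_Q$ of each cell with probability at least $1/3$.

Keep one counter per cell, as in Lemma 10(c). Their expected final sum is at least $pQ/3$, and each visit adds at most $4/3$ in expectation. The expected number of queries is therefore at least $pQ/4-1$, and (14) completes the proof. □

## 6 Conclusions

For a variant of Δ-DOGS(Ω), convergence along a subsequence can be replaced by finite termination with a guarantee on each instance. Assume a fixed dimension, fixed margins $\gamma<1<\lambda$, and data with $G\le CKD^2$. For small $\varepsilon$, the best possible worst-case ratio to the instance-wise optimum then has order $m\log(1+L/m)$, uniformly in $m$. A deterministic algorithm that uses only function values attains this order. Neither randomization nor gradients improve it.

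The bounds need no hypothesis on interpolants and no constraint qualification. They do use two-sided curvature bounds and exact evaluations. The constants grow rapidly with $n$, and no bound on the ratio is claimed for $\gamma=1$ or $\lambda=1$. It remains open whether the same evaluation count can be reached with auxiliary computation polynomial in $m$.
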